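# Optimal Communication for Sparse Federated Learning under Client Drift via Elastic Net

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) can shorten its messages by placing an elastic net penalty on local updates. This works well in experiments, but it has been unclear how much communication it saves under client drift and whether another encoding could save more. We answer both questions, up to logarithmic factors, for smooth nonconvex losses and deterministic protocols with many clients. Let $d$ be the model dimension and let $K$ be the worst-case number of gradient steps needed for accuracy $\varepsilon$. Reaching a point at which the $s$ largest gradient entries have norm at most $\varepsilon$ costs
$$\tilde\Theta\big(\min\{K\sqrt{sd},\ sK^2\}\big)$$
bits per client, under a mild condition on $d$. An elastic net step at both the clients and the server attains this cost without any sparsity assumption on the data or the solution. The lower bound allows arbitrary messages, unlimited interaction, and unlimited local computation. It holds even when all local losses agree near the initial model. We obtain the corresponding tight bounds for group-sparse and low-rank updates.

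## 1 Introduction

In FL, clients train a common model by exchanging updates with a server. Two obstacles dominate the design of FL algorithms. Updates are expensive to upload, and heterogeneous losses pull the clients in different directions, which is known as *client drift* (Karimireddy et al., 2020).

FedElasticNet (Kim et al., 2022) targets both obstacles with an $\ell_1$ and an $\ell_2$ penalty on each update. Its experiments show large reductions in the cumulative number of nonzero entries and in their entropy. Its analysis does not bound either quantity.

The two obstacles interact. A client can stay silent about a coordinate only while its local gradient changes little there. During training, local gradients may change greatly even though their average stays small. A thresholding rule reports all these changes, including those that cancel at the server. One might expect a better protocol to exploit the cancellation.

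We show that, with many clients, no deterministic protocol can gain more than logarithmic factors in this way.

**Contributions.** A linearized elastic net step vanishes exactly when every gradient entry is at most the $\ell_1$ weight in magnitude. We therefore measure stationarity by the largest gradient entry or, more generally, by the $s$ largest entries, rows, or singular values.

1. We give a two-sided elastic net method and bound its cumulative number of nonzero uploads. The bound stops growing with the dimension once $d\ge sK^2$ (Theorem 3.1). A nuclear-norm version handles low-rank updates (Theorem 3.2).
2. Our main result is a matching lower bound for all deterministic protocols (Theorem 4.1). In particular, reaching the dead zone of the $\ell_1$ penalty in high dimension takes $\tilde\Theta(K^2)$ bits per client, although $O(K)$ single-coordinate steps suffice to get there.
3. Both determinism and the number of clients matter. Shared randomness lowers the exponent from $2$ to at most $3/2$. Two clients can lower it to at most $5/3$ deterministically (Proposition 4.2).

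| Stationarity is measured by | Dense gradient descent | **Optimal deterministic cost** |
|---|---|---|
| the largest entry | $dK$ | $\min\{K\sqrt d,\ K^2\}$ |
| the $s$ largest entries | $dK$ | $\min\{K\sqrt{sd},\ sK^2\}$ |
| the $s$ largest rows of an $n\times\ell$ gradient | $n\ell K$ | $\ell\min\{K\sqrt{sn},\ sK^2\}$ |
| the $s$ largest singular values, $n\le\ell$ | $n\ell K$ | $\ell\min\{K\sqrt{sn},\ sK^2\}$ |

*Table 1: Bits per client, up to logarithms, with many clients and under the conditions of Theorem 4.1.*

## 2 Related Work

FedElasticNet (Kim et al., 2022) adds the elastic net of Zou & Hastie (2005) to several FL methods, including FedDyn (Acar et al., 2021). Its convergence bound assumes convexity and contains residual terms due to the $\ell_1$ penalty. Our client update is a linearized and rounded form of its Algorithm 3. We also penalize the server step, and our guarantees concern this modified method.

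LAG (Chen et al., 2018), EF21 (Richtárik et al., 2021), and 3PC (Richtárik et al., 2022) keep an estimate of each local gradient at the server, as we do. The 3PC paper points out the lack of bounds on how often lazy triggers fire. Sahu et al. (2021) study fixed thresholds with error feedback. Richtárik et al. (2023) prove savings for greedy sparsification when features are rare. Our upper bounds need no such structure, but they use a weaker criterion than the Euclidean gradient norm.

Acharya et al. (2019) obtain communication sublinear in $d$ for convex learning with $\ell_1$-bounded models. FetchSGD (Rothchild et al., 2020) uses sketches under a heavy-hitter assumption. Both methods are randomized.

Lower bounds for unrestricted messages go back to Tsitsiklis & Luo (1987). Korhonen & Alistarh (2021) and Ghadiri et al. (2024) prove such bounds for convex problems with many clients. For nonconvex problems, Huang et al. (2022) and Tyurin (2025) treat Euclidean stationarity for specified classes of algorithms and compressors. These results do not determine the cost of sparse stationarity.

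Our lower bound borrows the idea of a sequential hard function from Carmon et al. (2020). Its adversary is in the style of the simulation argument of Raz & McKenzie (1999). The obstruction to deterministic aggregation is related to the failure of uniform $\ell_2/\ell_2$ sparse recovery from few linear measurements (Cohen et al., 2009). Here we need it for nonlinear, interactive messages and bounded inputs.

## 3 Proposed Method: Two-Sided Elastic Net

There are $m$ clients, and client $k$ holds a loss $L_k$. The global risk is
$$\mathcal R(\theta)=\frac1m\sum_{k\in[m]}L_k(\theta),\qquad \theta\in\mathbb R^{n\times\ell},\quad d=n\ell .$$
The rows of $\theta$ are groups of parameters. Ordinary sparsity is the case $\ell=1$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{2,1}$ for the sum of the row norms. Let $\|g\|_{(s)}$ be the Euclidean norm of the $s$ largest rows of $g$, and let $\|g\|_{[s]}$ be that of its $s$ largest singular values. These are the maxima of $\langle g,U\rangle$ over unit-norm updates $U$ with at most $s$ nonzero rows and with rank at most $s$, respectively. Hence
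$$\|g\|_{(s)}\le\|g\|_{[s]}.\tag{1}$$

Fix $\beta,\Gamma,\varepsilon>0$ with $K:=\beta\Gamma/\varepsilon^2\ge2$. An *instance* is a family of $\beta$-smooth, possibly nonconvex losses such that
$$\mathcal R(0)-\inf\mathcal R\le\Gamma,\qquad \|\nabla L_k(0)\|\le K\varepsilon\quad\text{for all }k.$$
The second condition is automatic if the clients have the same gradient at $0$. No further bound on heterogeneity is assumed. Our results are expressed through
$$\rho=\min\{\sqrt{n/s},\,K\},\qquad W=s\ell K\rho .$$

### 3.1 Sparse and Group-Sparse Updates

Set $\lambda=\varepsilon/(4\sqrt s)$ and define the elastic net step
$$\mathrm{EN}(g)=\arg\min_\Delta\ \langle g,\Delta\rangle+\frac\beta2\|\Delta\|^2+\lambda\|\Delta\|_{2,1}.$$
Its $j$th row is zero if $\|g_j\|\le\lambda$ and equals $-\beta^{-1}(1-\lambda/\|g_j\|)g_j$ otherwise.

> **Algorithm 1: Two-Sided Elastic Net**
>
> Start from $\theta^0=0$ and $g_k=0$ for all $k$. For $t=0,1,\dots$:
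>
> 1. Each client computes $\Delta_k^t=\mathrm{EN}(\nabla L_k(\theta^t)-g_k)$.
> 2. On each nonzero row of $\Delta_k^t$, the client replaces $g_k$ by $\nabla L_k(\theta^t)$, rounded entrywise to the nearest multiple of $\lambda/\sqrt\ell$. It uploads these rows.
> 3. The server computes $h^t=\frac1m\sum_kg_k$ and $\Delta^t=\mathrm{EN}(h^t)$.
> 4. If $\beta\|\Delta^t\|\le\varepsilon/2$, it outputs $\theta^t$. Otherwise it broadcasts $\theta^{t+1}=\theta^t+\Delta^t$.

For $\ell=1$ and without rounding, Step 2 is the FedElasticNet recursion $g_k\leftarrow g_k-\beta\Delta_k^t-\lambda\,\mathrm{sign}(\Delta_k^t)$. The server's penalty absorbs the error in the rows that were not reported.

**Convergence Analysis.**

**Theorem 3.1.** *On every instance, Algorithm 1 stops within $8K+1$ rounds and outputs $\theta$ with $\|\nabla\mathcal R(\theta)\|_{(s)}\le\varepsilon$. Over the whole run, each client uploads at most*
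$$\min\{40K\sqrt{sn},\ 1600\,sK^2\}$$
*rows, using $O(W\log(dK))$ bits.*

Both terms come from the length of the training path. A local gradient travels a total distance $O(K\varepsilon)$, and each upload uses up at least $\lambda/2$ of the distance traveled by one row.

### 3.2 Low-Rank Updates

Replacing $\|\cdot\|_{2,1}$ by the nuclear norm turns the client step into singular value thresholding. We apply it to gradient increments over dyadic time intervals (Appendix A.3).

**Theorem 3.2.** *Let $n\le\ell$. There is a deterministic protocol that, on every instance, outputs $\theta$ with $\|\nabla\mathcal R(\theta)\|_{[s]}\le\varepsilon$ within $8K+1$ rounds, using $O(W\log^3(dK))$ bits per client.*

## 4 Optimality

**Communication Model.** In a deterministic protocol, the transcript so far determines which client speaks next. That client sends a bit, which may be any function of its entire loss and the transcript. The final transcript determines the output, and the cost is its length. All clients see the transcript, so the downlink is free. The model includes local training, Top-$k$, error feedback, adaptive client selection, and entropy coding, whenever they are deterministic and use finite messages.

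**Theorem 4.1.** *There are universal constants $c,C>0$ with the following property. Put $\Lambda=\log(s\ell K)$ and $\rho_m=\min\{\rho,\sqrt m\}$. Suppose that*
$$K\ge C,\qquad n\ge Cs,\qquad m\ge C\Lambda,\qquad d\ge C\Lambda K/\rho_m .$$
*If a deterministic protocol outputs $\theta$ with $\|\nabla\mathcal R(\theta)\|_{(s)}\le\varepsilon$ on every instance, then on some instance it sends at least*
$$c\,m\,s\ell K\rho_m/\log K$$
*bits. If $s\ell\ge C\log K$, the factor $1/\log K$ can be omitted. The losses of this instance coincide in a neighborhood of $0$.*

When $m\ge\rho^2$, the average client must send $\Omega(W/\log K)$ bits. By (1), the same holds for the low-rank criterion. Together with Theorems 3.1 and 3.2, this proves Table 1. For $s=\ell=1$, the resulting law $\tilde\Theta(\min\{K\sqrt d,K^2\})$ holds for all $d\gtrsim(K\log K)^{2/3}$ and $m\gtrsim\min\{d,K^2\}$.

**Outline of the Proof.** We divide training into about $K/r$ stages, where $r\asymp\rho_m$. Within a stage, the local gradients drift apart by about $r\varepsilon$, which is enough to fill $s\ell r^2$ entries with signs. Until the clients have revealed a constant fraction of these signs, their average can still be steered toward many different sparse directions. The direction determines a key that opens the next stage. Every stationary point must contain all the keys.

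**Role of the Assumptions.** The next result shows that the $K^2$ law fails for randomized protocols and for two clients.

**Proposition 4.2.** *Let $s=\ell=1$.*

*(a) With shared randomness, $O(K^{3/2}\log^2(dK))$ bits per client suffice to reach $\|\nabla\mathcal R\|_\infty\le\varepsilon$ with probability at least $0.9$.*

*(b) If $m=2$, then $O(K^{5/3}\log^3(dK))$ bits suffice deterministically.*

## 5 Conclusion

We determined, up to logarithms, the deterministic communication needed for sparse, group-sparse, and low-rank stationarity in nonconvex FL with many clients. Elastic net thresholding attains the optimum. The cost is caused by drift that arises during training, so it remains even when the clients initially agree. The exact complexity for randomized protocols, and for deterministic protocols with $m\ll\rho^2$, is not settled here.

## Appendix A: Proof

### A.1 Definition

A function $f$ is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. It then satisfies
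$$f(\theta+\Delta)\le f(\theta)+\langle\nabla f(\theta),\Delta\rangle+\tfrac\beta2\|\Delta\|^2,\qquad \|\nabla f(\theta)\|^2\le2\beta\big(f(\theta)-\inf f\big).\tag{2}$$

Let $X$ be uniform on $\{\pm1\}^D$, and let $A\subseteq\{\pm1\}^D$ have density $\sigma>0$. Write $d_H$ for Hamming distance. The bounded differences inequality (McDiarmid, 1989) gives $\sigma\le\exp(-2(\mathbb E\,d_H(X,A))^2/D)$, that is,
$$\mathbb E\,d_H(X,A)\le\sqrt{D\ln(1/\sigma)/2}.\tag{3}$$

The *deficiency* of a nonempty subset $S$ of a finite product set $\Omega$ is $\operatorname{def}(S)=\log_2(|\Omega|/|S|)$. Let $\mathrm{TV}_j$ be the total variation distance from uniform of the $j$th component of a uniform element of $S$. Subadditivity of entropy and Pinsker's inequality give
$$2\sum_j\mathrm{TV}_j^2\le\operatorname{def}(S).\tag{4}$$

### A.2 Proof of Theorem 3.1

After Step 2, every row of $g_k-\nabla L_k(\theta^t)$ has norm at most $\lambda$. The same holds for $h^t-\nabla\mathcal R(\theta^t)$. By (2) and the formula for $\mathrm{EN}$,
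$$\mathcal R(\theta^{t+1})-\mathcal R(\theta^t)\le\langle h^t,\Delta^t\rangle+\lambda\|\Delta^t\|_{2,1}+\tfrac\beta2\|\Delta^t\|^2=-\tfrac\beta2\|\Delta^t\|^2 .$$
Every executed step has length greater than $\varepsilon/(2\beta)$. Hence there are at most $8K$ steps, and their total length is at most
$$\frac{2\beta}\varepsilon\sum_t\|\Delta^t\|^2\le\frac{4\Gamma}\varepsilon .$$
At termination, every row of $\nabla\mathcal R(\theta^t)+\beta\Delta^t$ has norm at most $2\lambda$. Thus $\|\nabla\mathcal R(\theta^t)\|_{(s)}\le\varepsilon/2+2\lambda\sqrt s=\varepsilon$.

Fix a client. Let $V_j$ be the length of the path traced by row $j$ of the sequence $0,\nabla L_k(\theta^0),\nabla L_k(\theta^1),\dots$. Minkowski's inequality gives
$$\|V\|\le K\varepsilon+4\beta\Gamma/\varepsilon=5K\varepsilon .$$
Initially, and just after each upload, the stored row is within $\lambda/2$ of this path's current point. It is uploaded only when that distance exceeds $\lambda$. Row $j$ is therefore uploaded at most $\lfloor2V_j/\lambda\rfloor$ times. Since $\lfloor x\rfloor\le\min\{x,x^2\}$ for $x\ge0$, the total is at most
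$$\min\{2\sqrt n\|V\|/\lambda,\ 4\|V\|^2/\lambda^2\}\le\min\{40K\sqrt{sn},\ 1600sK^2\}.$$
An upload consists of a row index and $\ell$ integers of magnitude at most $20K\sqrt{s\ell}+1$. Adding an end marker in each round gives the bit bound. ∎

### A.3 Proof of Theorem 3.2

We use two devices, which will be needed again in Appendix A.5.

*Normalized descent.* Let $|\cdot|$ be either $\|\cdot\|_{(s)}$ or $\|\cdot\|_{[s]}$. Suppose the server knows $h$ with $|h-\nabla\mathcal R(\theta)|\le\varepsilon/4$. If $|h|\le3\varepsilon/4$, it outputs $\theta$, which is correct. Otherwise it takes a unit update $U$ attaining $|h|$ and moves by $-\varepsilon U/(2\beta)$. Since $\langle\nabla\mathcal R(\theta),U\rangle\ge\varepsilon/2$, the risk falls by at least $\varepsilon^2/(8\beta)$. There are at most $8K$ steps.

*Dyadic increments.* We use the binary-tree decomposition of partial sums (Dwork et al., 2010). At time $t\ge1$, let $2^j$ be the largest power of two dividing $t$. Call $\nabla L_k(\theta^t)-\nabla L_k(\theta^{t-2^j})$ an increment of level $j$. Regard $\nabla L_k(0)$ as an increment of the top level $\lfloor\log_28K\rfloor$. Level $j$ has at most $16K/2^j$ increments per client, each of norm at most $2^j\varepsilon$. Every current gradient is a sum of at most $J=\lfloor\log_28K\rfloor+2$ increments.

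Each client soft-thresholds the singular values of its current increment at $\lambda'=\varepsilon/(8J\sqrt s)$. It sends the factors of the result with rounding error at most $\lambda'$ in Euclidean norm. This takes $O(\ell\log(dK))$ bits per unit of rank.

Each increment is then known to within $2\sqrt s\lambda'=\varepsilon/(4J)$ in $\|\cdot\|_{[s]}$, so normalized descent applies. The total rank sent by a client is at most
$$\sum_{2^j\le8K}\frac{16K}{2^j}\min\{n,\ 64J^2s4^j\}=O(J^2sK\rho).\qquad∎$$

### A.4 Proof of Theorem 4.1

Fix an integer $r^2\ge8$ and put $D=2s\ell r^2$. View $\mathbb R^D$ as two halves. Each half has $s$ blocks, and each block has $r^2$ rows of length $\ell$.

Let $\mathcal U$ be the set of patterns on one half that fill exactly one row of each block with signs and are zero elsewhere. Thus $|\mathcal U|=(r^22^\ell)^s$. We first build well-separated sparse directions.

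**Lemma A.1.** *There are a permutation $\Pi$ of $\mathcal U$ and a subset $\mathcal U'$ containing at least half of $\mathcal U$ such that the unit vectors*
$$\mathcal V=\{(u,\Pi u)/\sqrt{2s\ell}:u\in\mathcal U'\}$$
*have pairwise distances at least $1/10$.*

*Proof.* Call $u,u'$ close if $\|u-u'\|^2<s\ell/50$, or equivalently if $\langle u,u'\rangle-s\ell>-s\ell/100$. Fix $u$, draw $u'$ uniformly, and set $\nu=3+\ln(r^2)/\ell$. For each block $i$,
$$\mathbb E\,e^{\nu(\langle u_i,u'_i\rangle-\ell)}\le e^{-\nu\ell}+r^{-2}\Big(\frac{1+e^{-2\nu}}2\Big)^\ell\le r^{-2}\,0.56^\ell .$$
By Markov's inequality, $u'$ is close to $u$ with probability at most $p=(r^{-1.98}\,0.58^\ell)^s$.

Choose $\Pi$ uniformly. The expected number of $u'\ne u$ such that both $(u,u')$ and $(\Pi u,\Pi u')$ are close is at most
$$p^2|\mathcal U|\le(r^{-1.96}\,0.68^\ell)^s<1/2 .$$
For some $\Pi$, at least half of all $u$ have no such partner. Let these form $\mathcal U'$. ∎

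The next lemma shows that a sparse direction can be hidden in the average of many inputs, whatever the clients have said in short messages.

**Lemma A.2.** *Let $A_1,\dots,A_M\subseteq\{\pm1\}^D$ have densities $\sigma_i$ with $\sum_i\ln(1/\sigma_i)\le\eta MD$. For at least half of all $v\in\mathcal V$, there are $a_i,a_i'\in A_i$ such that*
$$\Big\|\frac2{M\sqrt{2s\ell}}\sum_{i=1}^M(a_i-a_i')-v\Big\|\le8\eta^{1/4}+\frac{4r}{\sqrt M}.$$

*Proof.* Let $X$ be uniform on the cube and let $\phi_i(X)$ be a nearest point of $A_i$. Put $\phi=\frac1M\sum_i\phi_i$ and $e=\phi(X)-X$. By (3) and Jensen's inequality, $\mathbb E\|e\|^2\le3D\sqrt\eta$.

Place $u\in\mathcal U$ in one half of $\mathbb R^D$, with zeros in the other. Write $\mathbb E_u$ for expectation conditional on $X$ agreeing with $u$ on its support. Then $\mathbb E_uX=u$. The Fourier expansion of $e$ gives
$$\mathbb E_u\phi-\mathbb E\phi=u+\xi(u),\qquad \xi(u)=\sum_{S\ne\emptyset}\hat e(S)\prod_{j\in S}u_j .$$
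The left side belongs to the convex set $\mathcal C=\frac1M\sum_i\operatorname{conv}(A_i-A_i)$.

For uniform $u$, the monomials $\prod_{j\in S}u_j$ are orthogonal because the signs are independent. Each nonconstant monomial has second moment at most $r^{-2}$. By Parseval's identity,
$$\mathbb E\|\xi(u)\|^2\le r^{-2}\,\mathbb E\|e\|^2\le3\sqrt\eta\cdot2s\ell .$$

Apply this to $u$ in the first half and to $\Pi u$ in the second, and average the two points of $\mathcal C$. Restricting to $u\in\mathcal U'$ at most doubles the mean squared error. By Markov's inequality, for at least half of all $v$, the point $\sqrt{2s\ell}\,v/2$ is within $4\eta^{1/4}\sqrt{2s\ell}$ of $\mathcal C$.

Finally, we use Maurey's sampling argument (Pisier, 1981). A point of $\mathcal C$ is the mean of $\frac1M\sum_i(a_i-a_i')$ for suitable independent random pairs. The variance of this average is at most $4D/M$, so some outcome is within $2\sqrt{D/M}$ of its mean. Multiplying by $2/\sqrt{2s\ell}$ proves the claim. ∎

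**The hard losses.** Fix integers $N\ge1$ and $2\le Q\le|\mathcal V|$. Let $\mathcal P$ be a set of $Q$ unit vectors in $\mathbb R^q$, called *keys*, with pairwise distances at least $1$. A binary code of relative distance $1/4$ gives $q=O(\log Q)$. Fix a map $\operatorname{key}:\mathcal V\to\mathcal P$ whose fibers have size at most $2|\mathcal V|/Q$.

We use four auxiliary functions. Their values and first two derivatives have bounds independent of the dimension.

- The switch $\psi:\mathbb R\to[0,1]$ is smooth and nondecreasing. It equals $0$ below $1/3$ and $1$ above $2/3$.
- The bump $\chi$ is smooth and radial, with values in $[0,1]$. It equals $1$ for $\|\xi\|\le1/8$ and $0$ for $\|\xi\|\ge1/4$.
- The well is $\omega(\xi)=(1-4\|\xi\|^2)_+^3$.
- The clipping map $\operatorname{cl}$ is smooth and radial. It is the identity on the ball of radius $2$, has norm at most $3$, and has a symmetric Jacobian with eigenvalues in $[0,1]$.

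Define
$$H(y)=\sum_{v\in\mathcal V}\chi(10y-5v)\operatorname{key}(v).$$
By Lemma A.1, at most one term is nonzero at any point. Moreover, $H(y)=\operatorname{key}(v)$ whenever $\|y-v/2\|\le1/80$.

Put $\mu=1/\sqrt{2s}$, the norm of each nonzero row of a vector in $\mathcal V$. Let $P:\mathbb R^D\to\mathbb R$ be the smoothed elastic net with $P(0)=0$ and row gradients
$$\nabla_jP(y)=y_j+\operatorname{Proj}_{\{\|\cdot\|\le\mu/2\}}(ry_j).$$
It is nonnegative, $1$-strongly convex, and $(1+r)$-smooth. The map $G=(\nabla P)^{-1}$ acts row by row and is $1$-Lipschitz. It satisfies
$$G(v)=v/2\quad(v\in\mathcal V),\qquad G(\xi)_j=\frac{\xi_j}{1+r}\quad\text{if }\|\xi_j\|\le\mu/2.\tag{5}$$

The variables are *gates* $x_0,\dots,x_N\in\mathbb R$, *registers* $p_1,\dots,p_N\in\mathbb R^q$, and a vector $y\in\mathbb R^D$ shared by all stages. The data are *hints* $b_{\tau,\pi}\in\mathbb R^D$ and *depths* $z_{\tau,\pi}\in\mathbb R$, indexed by $[N]\times\mathcal P$. Fix $\pi_0\in\mathcal P$ and adopt the conventions $p_0=\pi_0$ and $z_{0,\pi}=1$. For a small constant $\alpha\in(0,1)$, set
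$$Z_\tau=\sum_\pi z_{\tau,\pi}\,\omega(p_\tau-\pi),\qquad w_\tau=(1-\psi(x_\tau))\prod_{0\le i<\tau}\psi(x_i),$$
$$E_\tau=\sum_\pi\chi(p_{\tau-1}-\pi)\Big[r(1-z_{\tau-1,\pi})-\alpha\langle b_{\tau,\pi},\operatorname{cl}(y)\rangle\Big]-\alpha^2\langle H(y),\operatorname{cl}(p_\tau)\rangle,$$
$$F_{b,z}=\frac{x_0^2}2-x_0+\alpha P(y)+\sum_{\tau=1}^N\Big[\frac{x_\tau^2}2+\frac{\alpha^2}2\|p_\tau\|^2-\big(4+\operatorname{cl}(x_\tau)\big)Z_\tau+w_\tau E_\tau\Big].$$

The weight $w_\tau$ selects the first closed gate. At that stage, the hint moves $y$, and $H(y)$ draws the register toward a key. The well at the correct key then opens the gate.

The function $F_{b,z}$ is affine in $(b,z)$, and near the origin it does not depend on them. Also $F_{b,z}(0)=0$ and $\|\nabla F_{b,z}(0)\|=1$.

**Lemma A.3.** *If $\|b_{\tau,\pi}\|\le20r$ and $|z_{\tau,\pi}|\le10$ for all indices, then $F_{b,z}$ is $C_0r$-smooth, where $C_0\ge1$ is universal.*

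*Proof.* The terms other than $\sum_\tau w_\tau E_\tau$ separate over $x_0$, $y$, and the pairs $(x_\tau,p_\tau)$. Their sum is $O(r)$-smooth. Since the bumps do not overlap, each $E_\tau$ has value, gradient, and Hessian of size $O(r)$. Also $w_\tau\ge0$ and $\sum_\tau w_\tau\le1$. By the product rule, it suffices to show that the first and second derivatives of the weights along any unit direction have absolute sums $O(1)$.

Write $\psi_j=\psi(x_j)$ and $\gamma_j=\psi'(x_j)\prod_{i<j}\psi_i$. Applying (2) to $1-\psi\ge0$ gives $(\psi')^2=O(1-\psi)$. Telescoping then gives
$$\sum_j\gamma_j^2=O\Big(\sum_j(1-\psi_j)\prod_{i<j}\psi_i\Big)=O(1).$$
Direct differentiation yields, for $j<l$,
$$\sum_\tau|\partial_jw_\tau|\le2\gamma_j,\qquad\sum_\tau|\partial_j^2w_\tau|\le2\|\psi''\|_\infty,\qquad\sum_\tau|\partial_j\partial_lw_\tau|\le2\gamma_j\,\psi'(x_l)\prod_{j<i<l}\psi_i .$$
The squares of the last bounds sum to $O(1)$, by telescoping first in $l$ and then in $j$. The Cauchy–Schwarz inequality finishes the proof. ∎

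Put $\delta=\alpha^3$. Call $(b,z)$ *planted* if there are $v_1,\dots,v_N\in\mathcal V$, with keys $\pi_\tau=\operatorname{key}(v_\tau)$, such that for every $\tau\in[N]$,
$$\|b_{\tau,\pi_{\tau-1}}-v_\tau\|\le\delta,\qquad\|b_{\tau,\pi}\|\le4r\quad\text{for all }\pi,\tag{6}$$
$$1-\delta/r\le z_{\tau,\pi_\tau}\le1,\qquad|z_{\tau,\pi}|\le\delta\quad\text{for }\pi\ne\pi_\tau.\tag{7}$$

Lay out the variables in $\mathbb R^{n\times\ell}$ so that $y$ occupies $2sr^2$ rows and each register lies within $s$ rows. Unused entries do not affect $F_{b,z}$. The following lemma shows that a stationary point reveals every key.

**Lemma A.4.** *Let $\alpha$ be a sufficiently small universal constant, and let $F=F_{b,z}$ with $(b,z)$ planted. Then $\inf F\ge-8N$. Every point with $\|\nabla F\|_{(s)}\le\delta$ satisfies $\|p_\tau-\pi_\tau\|\le1/20$ for all $\tau$.*

*Proof.* The implicit constants in this proof do not depend on $\alpha$. In $E_i$, the bracket of a key $\pi\ne\pi_{i-1}$ is at least $r(1-\delta)-12\alpha r\ge0$ for $i\ge2$, and it is inactive for $i=1$. The bracket of $\pi_{i-1}$ has magnitude at most $\delta+6\alpha$. Therefore
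$$E_i\ge-9\alpha\quad\text{everywhere},\tag{8}$$
$$|E_i|\le9\alpha\ \text{ and }\ \|\nabla_{p_{i-1}}E_i\|=O(\alpha)\quad\text{if }\|p_{i-1}-\pi_{i-1}\|<3/4.\tag{9}$$
Since $|Z_i|\le1$, we obtain $F\ge-\frac12-7N-9\alpha\ge-8N$.

Suppose $\|\nabla F\|_{(s)}\le\delta$. Then the gradient in each gate and each register has norm at most $\delta$. Assume for contradiction that $\tau$ is the first index with $\|p_\tau-\pi_\tau\|>1/20$.

*Step 1: $|Z_\tau|\le1/10$.* Otherwise, by (7), $\omega(p_\tau-\pi_\tau)>1/10$. Since $\|\nabla\omega(\xi)\|=24\|\xi\|\,\omega(\xi)^{2/3}$, the well contributes a vector of norm at least $1/8$ to $\nabla_{p_\tau}F$. All other contributions are $O(\alpha)$, where (9) handles $E_{\tau+1}$. This is impossible.

*Step 2: gate $\tau$ is closed.* We have
$$\partial_{x_\tau}\sum_iw_iE_i=\psi'(x_\tau)\Big(\prod_{i<\tau}\psi(x_i)\Big)\Big[-E_\tau+\sum_{i>\tau}\tilde w_iE_i\Big],$$
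where $\tilde w_i\ge0$ and $\sum_i\tilde w_i\le1$. By (8) and (9), this is at least $-O(\alpha)$. Stationarity gives $x_\tau\le1/10+O(\alpha)<1/3$. Hence all $w_i$ with $i>\tau$ vanish near the point.

*Step 3: all earlier gates are open.* Only $E_1,\dots,E_\tau$ remain, and each has magnitude at most $9\alpha$. For $1\le i<\tau$, we have $0.9\le Z_i\le1$ and
$$|x_i-\operatorname{cl}'(x_i)Z_i|=O(\alpha).$$
This first gives $|x_i|<2$, so that $\operatorname{cl}'(x_i)=1$, and then gives $x_i>2/3$. Likewise $x_0=1+O(\alpha)$. Thus $w_\tau=1$ and all other weights vanish.

*Step 4: $y$ determines the correct key.* Separate the $s$ largest rows of $\nabla_yF$ from the rest, and divide by $\alpha$. This gives
$$\nabla P(y)=\operatorname{cl}'(y)\,b_{\tau,\pi_{\tau-1}}+e+e',$$
where $\|e\|=O(\alpha)$ and every row of $e'$ has norm at most $\alpha^2/\sqrt s\le\mu/2$.

Although $\|e'\|$ may be as large as $\sqrt2\,r\alpha^2$, (5) gives $\|G(e')\|\le\sqrt2\alpha^2$. Hence $\|y\|\le1+O(\alpha)<2$ and $\operatorname{cl}'(y)=I$. By (6),
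$$\|y-G(v_\tau+e')\|=O(\alpha).$$
Use the Lipschitz bound on the $2s$ nonzero rows of $v_\tau$, and use (5) on the other rows. This gives $\|G(v_\tau+e')-v_\tau/2\|\le2\alpha^2$. Therefore $\|y-v_\tau/2\|\le1/80$ and $H(y)=\pi_\tau$.

*Step 5: the register is near that key.* We now have
$$\nabla_{p_\tau}F=\alpha^2\big(p_\tau-\operatorname{cl}'(p_\tau)\pi_\tau\big)-\big(4+\operatorname{cl}(x_\tau)\big)\nabla Z_\tau .$$
If $\|p_\tau\|\ge2$, no well is active and the norm is at least $\alpha^2>\delta$. So $\operatorname{cl}'(p_\tau)=I$. The correct well contributes a nonnegative multiple of $p_\tau-\pi_\tau$, and any other well contributes $O(\delta)$. Hence $\alpha^2\|p_\tau-\pi_\tau\|=O(\delta)$. This gives $\|p_\tau-\pi_\tau\|=O(\alpha)$, a contradiction. ∎

**Distributing the data.** Fix $\alpha$ and $\delta$ from now on, and let $M=\lfloor m/5\rfloor$.

There are two teams of *hint clients*, each consisting of $M$ ordered pairs. One team serves odd $\tau$ and the other serves even $\tau$. A hint client holds a table with an entry $a_{\tau,\pi}\in\{\pm1\}^D$ for each index of its parity. At these indices its hints are
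$$\pm\frac{2m}{M\sqrt{2s\ell}}\,a_{\tau,\pi},$$
with the plus sign for the first member of a pair and the minus sign for the second.

Another $M$ clients are *depth clients*. Each holds a table of signs indexed by $[N]\times\mathcal P$, and its depths are $m/M$ times these signs. All other data are zero.

Client $k$ has the function $F_k=F_{b^{(k)},z^{(k)}}$ built from its own data. Lemma A.3 applies because $m/M\le10$. The average function is $F_{\bar b,\bar z}$. Each entry of $\bar b$ has the form $\frac2{M\sqrt{2s\ell}}\sum_i(a_i-a_i')$ and has norm at most $4r$. Each entry of $\bar z$ is an average of $M$ signs.

We will maintain a set $S$ of possible tables for each client. Put $\zeta=\delta^2/(16N)$.

- For a hint client, a value is *popular* at index $j$ if at least a $2^{-D-1}$ fraction of $S$ takes that value there. The index is *fresh* if at least $3/4$ of all values are popular.
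- For a depth client, let $X$ be uniform on $S$. The index $j$ is *fresh* if $|\mathbb EX_j|\le\zeta$ and $|\mathbb EX_jX_{j'}|\le\zeta$ for all $j'\ne j$.

Other indices are *stale*.

**Lemma A.5.** *A hint client has at most $32\operatorname{def}(S)$ stale indices, and a depth client has at most $4\operatorname{def}(S)/\zeta^2$. For a depth client, conditioning on $X_j=1$ at a fresh index raises the deficiency by at most $2$ and changes every other mean $\mathbb EX_{j'}$ by at most $4\zeta$.*

*Proof.* A stale hint index has $\mathrm{TV}_j\ge1/8$, so (4) gives the first claim.

For a depth client, add a vertex $*$ with $X_*=1$. Join two vertices when their product has mean of magnitude greater than $\zeta$. Stale indices are not isolated. A spanning forest therefore has at least half as many edges as there are stale indices.

The products along the forest edges are linearly independent characters over $\mathbb F_2$. They extend to a bijective change of coordinates of the cube, which preserves deficiency. By (4), the forest has at most $2\operatorname{def}(S)/\zeta^2$ edges.

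At a fresh index, $\Pr(X_j=1)\ge1/4$. Conditioning changes $\mathbb EX_{j'}$ by $\operatorname{Cov}(X_j,X_{j'})/(1+\mathbb EX_j)$, which has magnitude at most $4\zeta$. ∎

Set
$$\eta=(\delta/32)^4,\qquad f=\frac\delta{16r},\qquad Q=\Big\lceil\frac{700ND}{f\zeta^2}\Big\rceil,\qquad B=\Big\lfloor\frac{\eta MD}2\Big\rfloor .$$

**Lemma A.6.** *Suppose that*
$$Q\le|\mathcal V|,\qquad D\ge2/\eta,\qquad M\ge256r^2/\delta^2,\qquad M>4\delta^{-2}\ln(4NQ).\tag{10}$$
*If a deterministic protocol outputs a point with $\|\nabla F_{\bar b,\bar z}\|_{(s)}\le\delta$ whenever $(\bar b,\bar z)$ is planted, then it sends at least $NB$ bits on some planted input.*

*Proof.* We construct a transcript in $N$ epochs. Each epoch consists of the next $B$ bits, or fewer if the protocol has stopped. Initially each client's set $S_k$ contains all tables. Sets only shrink, and they remain consistent with the transcript. If a client's rule is undefined on some table, extend it arbitrarily.

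At the start of epoch $\tau$, the key $\pi_{\tau-1}$ has been chosen. We maintain the invariant that $j_\tau=(\tau,\pi_{\tau-1})$ is stale for at most $fM$ members of the team serving $\tau$. This holds for $\tau=1$.

*Starting an epoch.* Call a pair in this team *good* if $j_\tau$ is fresh for both members. For a good pair $i$, let $A_i$ be the set of values popular for both. It has density at least $1/2$. For each member $k$ and each $a\in A_i$, keep the fiber $S_k(a)$ of tables with value $a$ at $j_\tau$.

*Answering.* Suppose a member $k$ of a good pair $i$ speaks. Each $a\in A_i$ votes for the majority bit on $S_k(a)$. Announce the bit with the most votes, delete the dissenting values from $A_i$, and restrict the remaining fibers of $k$ to that bit. The set $A_i$ and each surviving fiber shrink by at most a factor of two.

Any other hint client announces the majority bit on its set. A depth client announces the bit given by a uniformly random table in its set. In both cases, restrict the set accordingly. Clients without tables answer truthfully.

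*Controlling deficiency.* At the end of each epoch, we will fix one entry for each of $2M$ hint clients. Beyond the bits it has sent, this costs each of them at most $D+1$ in deficiency. The total deficiency of the hint clients is therefore at most
$$NB+2MN(D+1)\le4MND .$$
We will also condition each depth client on at most one fresh entry per epoch. A random answer raises deficiency by at most one in expectation. By Lemma A.5, the expected total deficiency of the depth clients is at most $NB+2MN\le2MND$. Abort the construction if this total exceeds $8MND$. The probability of aborting is at most $1/4$.

*Choosing a key.* At the end of epoch $\tau$, exclude a key $\pi$ in any of the following cases:

- $(\tau,\pi)$ is stale for more than $fM$ depth clients;
- $\tau<N$ and $(\tau+1,\pi)$ is stale for more than $fM$ members of the other hint team;
- $\tau=N$, the protocol has stopped, and its output satisfies $\|p_N-\pi\|\le1/20$.

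By Lemma A.5, the number of excluded keys is at most
$$\frac{32\cdot4MND+4\zeta^{-2}\cdot8MND}{fM}+1<\frac Q4 .$$

For pairs that are not good, formally let $A_i$ be the whole cube. Then $\sum_i\ln(1/\sigma_i)\le M+B\le\eta MD$. By Lemma A.2 and (10), at least half of $\mathcal V$ can be represented with error at most $\delta/2$. These vectors have at least $Q/4$ distinct keys. Choose one of them, $v_\tau$, whose key $\pi_\tau$ is not excluded.

*Committing.* Let $a_i,a_i'$ represent $v_\tau$. Replace the sets of the two members of each good pair by their fibers at $a_i$ and $a_i'$. In every other pair of this team, restrict each member to its most frequent value at $j_\tau$. Each such pair changes the average hint by at most $8r/M$. The total error is at most $\delta/2+8rf=\delta$, which proves (6).

For each depth client at which $(\tau,\pi_\tau)$ is fresh, condition that entry to be $1$. This ensures $\bar z_{\tau,\pi_\tau}\ge1-2f\ge1-\delta/r$. The other hint team is untouched by these commitments, so the invariant holds for epoch $\tau+1$.

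*Completing the input.* After epoch $N$, give each hint client any table in its set. Give each depth client an independent uniform table in its set. It remains to bound the depths at the unchosen indices.

Fix an index $j$ and $\nu\in\{-\delta,\delta\}$. Consider
$$\Phi=\prod_{k\text{ depth client}}\mathbb E_{X\in S_k}\,e^{\nu X_j},$$
and set $\Phi=0$ once $j$ is chosen or the construction aborts. Initially $\Phi\le e^{M\delta^2/2}$. Random answers and the final draws preserve its conditional expectation.

Each factor equals $\cosh\nu+(\mathbb EX_j)\sinh\nu$. By Lemma A.5, conditioning at another fresh index multiplies it by at most $1+4\zeta e^{\delta}\sinh\delta\le e^{4\zeta}$. Thus, at the end,
$$\mathbb E\Phi\le e^{M\delta^2/2+4MN\zeta}=e^{3M\delta^2/4}.$$
If the construction finishes and $j$ is not chosen, then $\Phi=e^{\nu M\bar z_j}$. By Markov's inequality, the probability that this happens with $|\bar z_j|>\delta$ is at most $2e^{-M\delta^2/4}$. By (10), the union over all $NQ$ indices has probability below $1/2$.

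With positive probability, the construction therefore produces a planted input consistent with the transcript. If the protocol had stopped, the choice of $\pi_N$ and Lemma A.4 would make its output incorrect. Hence it has sent $NB$ bits. ∎

**Completion of the proof.** First suppose $s\ell\ge C_1\log K$, where $C_1$ is a large universal constant. Take
$$r^2=\max\{8,\lfloor c_1\rho_m^2\rfloor\},\qquad N=\Big\lfloor\frac{\delta^2K}{8C_0r}\Big\rfloor,$$
where $c_1$ is a sufficiently small universal constant. For $C$ large, the hypotheses give
$$r\asymp\rho_m,\qquad 1\le N\asymp K/r,\qquad 2sr^2\le n/2,\qquad M\ge256r^2/\delta^2 .$$
Both $q$ and $\log(NQ)$ are $O(\Lambda)$, while $|\mathcal V|\ge2^{s\ell}$. Hence (10) holds and $q+1\le s\ell$.

Pack the gates and registers into bands of $s$ rows, with $\lfloor s\ell/(q+1)\rfloor$ gate–register pairs per band. This uses $O(s+N\Lambda/\ell)$ rows, which is at most $n/2$ by hypothesis. The required layout exists.

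Define
$$L_k(\theta)=\frac{\varepsilon\kappa}\delta\,F_k(\theta/\kappa),\qquad\kappa=\frac{C_0r\varepsilon}{\delta\beta}.$$
These losses are $\beta$-smooth, agree near $0$, and have initial gradient norm $\varepsilon/\delta\le K\varepsilon$. For planted data, Lemma A.4 gives
$$\mathcal R(0)-\inf\mathcal R\le\frac{8NC_0r\varepsilon^2}{\delta^2\beta}\le\Gamma .$$
Every planted input is thus an instance. Accuracy $\varepsilon$ for $\mathcal R$ is accuracy $\delta$ for $F_{\bar b,\bar z}$. Lemma A.6 gives the lower bound
$$NB=\Omega\Big(\frac Kr\cdot m\,s\ell r^2\Big)=\Omega(m\,s\ell K\rho_m).$$

Now suppose $s\ell<C_1\log K$, and let $s'=\lceil C_1\log K/\ell\rceil$. Since $\|g\|_{(s')}\le\sqrt{s'/s}\,\|g\|_{(s)}$, the protocol also solves the problem with sparsity $s'$ and accuracy $\varepsilon\sqrt{s'/s}$. Its parameters satisfy
$$K'=Ks/s',\qquad\Lambda'=\Lambda,\qquad\rho_m'\ge\rho_m\,s/s',\qquad K'/\rho_m'\le K/\rho_m .$$
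Also $s'\ell\le2C_1\log K$ and $d\ge C\log K$. After enlarging $C$, the hypotheses of the first case hold for this problem. We obtain
$$\Omega(m\,s'\ell K'\rho_m')=\Omega(m\,s\ell K\rho_m/\log K).\qquad∎$$

### A.5 Discussion on the Assumptions

We prove Proposition 4.2. Both protocols use the normalized descent of Appendix A.3. By (2), its iterates satisfy $\|\nabla\mathcal R\|^2\le2K\varepsilon^2$. This is much smaller than the bound $O(K^2\varepsilon^2)$ for local gradients, and both protocols exploit the difference.

*(a) Shared randomness.* CountSketch (Charikar et al., 2002) maps $g$ linearly to $O(w\log(d/\gamma))$ signed sums of its entries. Taking medians recovers every entry to within $\|g\|/\sqrt w$, with probability at least $1-\gamma$.

Every $\lceil\sqrt K\rceil$ steps, the clients apply a fresh common sketch with $w=O(K)$ and $\gamma=1/(100K)$ to their gradients. They round the sums to multiples of $\varepsilon/16$, using $O(\log(dK))$ bits for each. The server then learns $\nabla\mathcal R$ at that point to within $\varepsilon/8$ in every entry.

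Until the next sketch, each client tracks the change of its gradient from that point by Steps 1 and 2 of Algorithm 1, with $\lambda=\varepsilon/8$. This change has path length $O(\sqrt K\varepsilon)$. The count in Appendix A.2 gives $O(K)$ uploads. There are at most $8\sqrt K+1$ such periods, which proves the cost and probability bounds.

*(b) Two clients.* Use dyadic increments, measured in units of $\varepsilon/(4J)$. Write the two clients' level-$j$ increments as $a$ and $-b$. Then
$$\|a\|^2,\|b\|^2\le A=O(J^24^j),\qquad\|a-b\|^2\le E=O(J^2K),$$
and we may take $E\le4A$. It suffices to recover $a-b$ to within $1$ in every entry.

Let $\nu=\min\{1/8,(E/A)^{1/3}\}$. Choose at least $1/(6\nu)$ offsets in $[1/4,3/4]$, spaced $3\nu$ apart. An entry of $a$ is within $\nu$ of $o+\mathbb Z$ for at most one offset $o$, and only if it has magnitude at least $1/8$. There are at most $64A$ entries of that magnitude. The first client can therefore announce an offset $o$ with at most $384\nu A$ nearby entries.

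The integer vector $\lfloor a-o\rfloor-\lfloor b-o\rfloor$ is within $1$ of $a-b$ in every entry. An entry is nonzero only if $a_i$ is within $\nu$ of $o+\mathbb Z$ or $|a_i-b_i|>\nu$. Its support has size at most
$$w=\lceil384\nu A+E/\nu^2\rceil=O(A^{2/3}E^{1/3}).$$
Each client sends $2w$ Vandermonde checks of its integer vector, modulo a sufficiently large prime of size $\mathrm{poly}(d,K)$. Any $2w$ columns of this matrix are independent, so the checks determine the difference. The total cost is
$$\sum_{2^j\le8K}\frac{16K}{2^j}\cdot O\big(J^2\,2^{4j/3}K^{1/3}\log(dK)\big)=O\big(K^{5/3}\log^3(dK)\big).\qquad∎$$
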